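# On the Number of Resets Needed for Bittide Buffer Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reframing centers the elastic buffers of a bittide network by resetting, once, the offset of the proportional controller at each node. Its analysis lets the reset time tend to infinity. We ask what a better reset rule could achieve, in the linear zero-latency model on a strongly connected directed graph with $n$ nodes. The proportional loop stays on. Each node resets by an arbitrary rule based on the time and on readings of its own buffers, which have bounded worst-case errors.

On every graph where proportional control alone falls well short, reframing has the best boot time, up to polynomial factors, among rules that reset only during boot. That time can be exponential in $n$. If the boot time and buffer size are fixed, sufficiently large polynomials in $n$, and the buffers must then stay centered forever, $\Theta(n)$ resets per node are necessary and sufficient in the worst case. The upper bound uses short, large frequency pulses. With exact readings and bounded clock jitter, $\Omega(\log n)$ resets at some node are still necessary.

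## 1 Introduction

A bittide node adjusts its oscillator using the occupancies of the buffers on its incoming links. Proportional feedback equalizes the frequencies but leaves the buffers off center. Lall, Caşcaval, Izzard and Spalink [1] remove this error by *reframing*: each node waits for its frequency correction to settle, and then stores that correction as a constant offset. They prove that one such reset centers the buffers on any strongly connected directed graph, in the limit of an infinitely long wait.

One would like to keep the single reset and shorten the wait. A node might extrapolate from its history, exploit knowledge of the topology, or time its reset so as to signal to its neighbors. We show how little these options can gain when readings have errors of size $\delta$ and the buffers must stay within $b$ of center from time $T$ onward. The answer depends on a time constant $H$ of the graph.

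- On every graph, about $\log(H/T)/\log(nb/\delta)$ separate rounds of resets are needed after boot (Theorem 6). When $H$ is large, a rule that resets only during boot must therefore wait for about time $H$, up to polynomial factors. Reframing achieves this (Theorem 7).
- On an explicit family of graphs, each round must be relayed along a chain of nodes. With polynomial $T$ and $b/\delta$, this forces $\Omega(n^2)$ resets in total and $\Omega(n)$ at some node (Theorem 11).
- A controller with two resets per node per round matches these orders once the buffers are polynomially large (Theorem 15 and Corollary 16).
- If readings are exact but clocks have bounded jitter, a constant number of resets per node is still not enough (Theorem 17).

## 2 Prior work

The bittide model and its proportional-integral control were developed in [2, 3], and steady-state occupancies with latency were computed in [4]. A hardware implementation is described in [5]. The closest results to ours are reframing [1] and *frame rotation* [6], which centers the buffers by pulsing the nodes in the order of a spanning tree. Both assume that a proportional controller has first converged. We know of no earlier lower bound on the number or timing of resets. Our controller takes its tree-ordered pulses from [6]. Lengthening the measurement interval as a frequency estimate improves is familiar from NTP [7].

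Slow convergence of linear consensus on directed graphs is well known. Olshevsky and Tsitsiklis [8] give lower bounds for linear iterations, including exponential ones for time-varying directed graphs. Our example is built from a variant of the winning streak Markov chain [9]. Slow convergence alone does not bound the reset time, because with exact data a node can compute the limit of a linear consensus iteration from a short history [10]. Our bounds hold for all such prediction rules, linear or not.

The lower bounds use indistinguishable executions, a standard method in clock synchronization [11, 12]. Counting control updates is also a theme of event-triggered consensus [13]. Here the consensus feedback runs continuously at no cost, and only changes of the offset are counted.

## 3 Notation and preliminaries

The graph is directed and strongly connected, with $n\ge2$ nodes and no loops or parallel edges. Its incidence matrix $B$ and, for a gain $k>0$, its rate matrix $A$ are given by
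$$
(B^{\mathsf T}x)_{j\to i}=x_j-x_i,\qquad (Ax)_i=k\sum_{j\to i}(x_j-x_i).
$$
The matrix $e^{At}$ is stochastic. It converges exponentially to $W=\mathbf 1z^{\mathsf T}$, where $z$ is a probability vector.

We write $|x|_\infty$ for the maximum norm and $\|x\|=\max_i x_i-\min_i x_i$ for the spread. Then
$$
|B^{\mathsf T}x|_\infty\le\|x\|\le(n-1)|B^{\mathsf T}x|_\infty. \tag{1}
$$
If a matrix $M$ maps $\mathbf 1$ to a multiple of $\mathbf 1$, then $\|M\|$ is the induced seminorm, which is at most $\sum_{ij}|M_{ij}|$. We write $M\equiv M'$ if $\|M-M'\|=0$. Define
$$
R_t=\int_0^te^{As}ds,\quad U_t=\frac{R_t}{t},\quad V_t=\frac1t\int_0^tR_s\,ds,\quad G=\int_0^\infty(e^{As}-W)\,ds .
$$
These matrices commute and satisfy
$$
AR_t=e^{At}-I,\quad I-U_t=-AV_t,\quad -AG=I-W\equiv I,\quad R_t\equiv(I-e^{At})G .
$$
The **time constant** of the network is $H=\|G\|$. Since $\|e^{At}\|\le1$, we have $\|V_t\|\le t/2$ and $\|R_t\|\le\min(t,2H)$.

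**Lemma 1.** *The following hold.*

1. *$\|R_t\|\ge t/2$ for $0<t\le H$.*
2. *$\|R_t(I-U_s)\|\le s$ for all $t\ge0$ and $s>0$.*
3. *If all in-degrees are at most $d_{\max}\le n-1$, then $kH\le\sum_{l=0}^{n-2}d_{\max}^{\,l}\le n^{n-1}$.*

**Proof.** From $G\equiv GU_t+V_t$ we get $H\le H\|U_t\|+t/2$, which gives part 1. Part 2 follows from $R_t(I-U_s)=(I-e^{At})V_s$.

For part 3, let $g=Gf$ with $\|f\|\le1$, so that $|Ag|_\infty\le1$. Put $y_i=\max_l g_l-g_i\ge0$. Then $\sum_{j\to i}y_j\le d_{\max}y_i+1/k$ for every $i$. Start at a node with $y_i=0$ and follow edges backward. Every node is reached within $n-1$ steps, which gives the bound. ∎

The next estimate does not depend on how slowly the network mixes. Its proof adapts the polygon argument of Dmitriev and Dynkin [14]. We also use the following standard consequence of the Hankel singular value bounds [15]: if a stable, strictly proper, scalar transfer function has degree $m$, then the $L_1$ norm of its impulse response is at most $2m$ times its $H_\infty$ norm.

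**Lemma 2.** *The quantity $\Gamma=\sum_{ij}\int_0^\infty|(Ae^{At})_{ij}|\,dt$ is at most $2\pi n^5$.*

**Proof.** Let $y>0$, let $f\in\mathbb C^n$ have $|f|_\infty\le1$, and put $x=\mathrm iy(\mathrm iyI-A)^{-1}f$. Then $Ax=\mathrm iy(x-f)$. Define
$$
\psi(\phi)=\max_j\operatorname{Re}(e^{-\mathrm i\phi}x_j).
$$
If $j$ attains the maximum, then $\operatorname{Re}(e^{-\mathrm i\phi}(Ax)_j)\le0$, and so $\operatorname{Re}(\mathrm ie^{-\mathrm i\phi}x_j)\le1$. Hence the periodic Lipschitz function $\psi$ has derivative at least $-1$ almost everywhere, and $\min\psi\ge|x|_\infty-2\pi$.

Some direction makes an angle of at least $\pi/n$ with every nonzero $x_j$, so $\min\psi\le|x|_\infty\cos(\pi/n)$. Since $1-\cos(\pi/n)\ge2/n^2$, we obtain $|x|_\infty\le\pi n^2$.

The Laplace transform of $Ae^{At}$ is $s(sI-A)^{-1}-I$. Each entry is stable and strictly proper, has degree at most $n-1$, and by the above has $H_\infty$ norm at most $\pi n^2+1$. Therefore $\Gamma\le2n^2(n-1)(\pi n^2+1)\le2\pi n^5$. ∎

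## 4 The bittide control system

### 4.1 Model

We use the dynamics of [1] with feasible buffer offsets. Phases are measured from a time at which the buffers are centered, so that
$$
\dot\theta=\omega^{\mathrm u}+c,\qquad c=A\theta+q,\qquad \beta-\beta^{\mathrm{off}}=B^{\mathsf T}\theta,\qquad\theta(0)=0. \tag{2}
$$
Here $\theta$ is the vector of clock phases, $c$ the frequency correction, $q$ the controller offset, and $\beta$ the buffer occupancy. The uncontrolled frequencies are constant and unknown, with $\omega^{\mathrm u}\in[\omega_0,\omega_0+\rho]^n$ and $\rho>0$.

The logic that chooses $q$ has finite resolution $\delta>0$. It receives the **readings**
$$
\hat\beta=B^{\mathsf T}(\theta+\mu),\qquad|\mu(t)|_\infty\le\delta .
$$
Counting whole frames produces an error of this form, but we allow any $\mu$ within the bound.

**Definition 3.** A **reset controller** determines each $q_i(t)$ from $t$ and from the readings of the incoming buffers of node $i$ on $[0,t]$. For every reading signal, $q_i$ must be right-continuous and piecewise constant, with finitely many jumps in bounded intervals. A jump of $q_i$ is a **reset** of node $i$.

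The rule may be nonlinear, use unlimited memory, differ between nodes, and depend on the graph and all parameters. Like the controller of [1], it may use the time $t$. It does not observe its own phase, since phase and time together would provide an absolute frequency reference.

An **execution** is the closed-loop trajectory for an allowed pair $(\omega^{\mathrm u},\mu)$. It is constructed by solving (2) from one reset to the next. This also works when $\mu$ is chosen as a causal function of $\theta$.

**Definition 4.** A controller is **$(T,b)$-centering** if $|\beta(t)-\beta^{\mathrm{off}}|_\infty\le b$ for all $t\ge T$ in every execution.

We call $T$ the boot time, and assume $b\ge\delta$ throughout.

## 5 Approach

At time $t$, a frequency difference of order $\delta/t$ can still be hidden by reading errors. If $t$ is much smaller than $H$, the proportional loop need not have corrected it. Such a difference fills a buffer by a time of order $tnb/\delta$, so a reset is needed before then. Repeating this argument gives the bound on rounds.

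It does not give a bound per node, because nodes could take turns. For that we separate the nodes that can see a drift from those that can correct it. A chain joins the two groups and attenuates signals at each hop. Signals have amplitude at most $b$, so they fall below $\delta$ within a few hops unless a node regenerates them by resetting. Every short stretch of the chain must then reset in every round.

For the upper bound, a sweep of pulses centers the buffers and also tells each node how far it has drifted from the root. The node uses this number to correct its offset. The main task is to show that errors from successive corrections do not multiply.

## 6 Main results

### 6.1 A lower bound for every graph

We build a bad execution in stages. Suppose $T\ge\delta/\rho$. Fix times with $t_0=T$ and $t_{j+1}\ge2t_j$, and let
$$
I_j=[t_j,t_{j+1}),\qquad\eta_j=\frac{\delta}{4t_j}.
$$
Begin with $\omega^{\mathrm u}=\omega_0\mathbf 1$ and $\mu=0$. At stage $j=0,1,\dots$ we have an execution $E$ in which $\mu=0$ from $t_j$ onward. We choose $\chi\in[0,1]^n$ and form a second execution $E'$, with frequencies $\omega^{\mathrm u}+\eta_j\chi$ and errors $\mu'$ satisfying
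$$
\mu'(t)=\mu(t)-\eta_jR_t\chi\ \ \text{for }t<t_j,\qquad |\mu'|_\infty\le\delta/2\ \ \text{on }I_j,\qquad\mu'=0\ \ \text{afterward}.
$$
We keep one of $E$ and $E'$ for the next stage. Primes refer to $E'$, and we write $\xi=\theta'-\theta$.

**Lemma 5.** *At every stage both executions are allowed, and they have the same readings and offsets on $[0,t_j)$.*

**Proof.** As long as $q'=q$, we have $\xi(t)=\eta_jR_t\chi$. Before $t_j$ the change in $\mu$ cancels this, so the readings and offsets agree.

The total increase of any frequency is at most $\sum_j\eta_j\le\delta/(2T)\le\rho$. The entries of $R_t\chi$ lie in $[0,t]$, so the error at time $t$ is at most $\delta/2+\sum_{j:\,t_j>t}\eta_jt\le\delta$. ∎

In particular, later stages preserve the resets already obtained.

**Theorem 6.** *Let $\delta/\rho\le T\le H$. On every graph, every $(T,b)$-centering reset controller has an execution with at least*
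$$
J=\left\lfloor\frac{\log(H/T)}{\log(32nb/\delta)}\right\rfloor
$$
*reset times in $[T,H]$, each more than twice the preceding one.*

**Proof.** Let $t_{j+1}=(32nb/\delta)t_j$. At stage $j<J$, put $t^*=t_{j+1}/2\le H$. By Lemma 1 we can choose $\chi$ with $\|R_{t^*}\chi\|\ge t^*/2$. Take $\mu'=0$ on $I_j$.

If neither execution has a reset in $[t_j,t^*)$, then
$$
\|\xi(t^*)\|=\eta_j\|R_{t^*}\chi\|\ge2nb.
$$
But both executions obey the buffer bound, so (1) gives $\|\xi(t^*)\|\le2(n-1)b$. Hence one of them has a reset in $[t_j,t^*)$, and we keep that one. ∎

We can now compare reframing with all other rules that finish during boot. In our notation, reframing uses $q=0$ before a time $T_1$ and $q=A(\theta(T_1)+\mu(T_1))$ from then on. Note that $\rho H$ is the largest steady-state phase spread under proportional control alone.

**Theorem 7.** *Suppose $\rho H\ge32nb$. Every $(T,b)$-centering reset controller that never resets at or after $T$ has*
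$$
T>\frac{\delta H}{32nb}.
$$
*Conversely, on every graph, reframing at time $T_1=13n^5H\lceil\log_2(2+4\rho H/\delta)\rceil$ is $(2T_1,5\delta)$-centering.*

**Proof.** If the first claim failed, the controller would be centering from time $\delta H/(32nb)\ge\delta/\rho$, with no resets from that time onward. This contradicts Theorem 6 with $J=1$.

For the converse, $\|e^{At}\|$ is nonincreasing and at most $H\|Ae^{At}\|$. Integrating gives $t\|e^{At}\|\le H\Gamma$. By Lemma 2, $\|e^{At}\|\le1/2$ at $t=13n^5H$, and so $\|e^{AT_1}\|\le\delta/(4\rho H)$.

After the reset, $\omega^{\mathrm u}+q=e^{AT_1}\omega^{\mathrm u}+A\mu(T_1)$. Hence
$$
\theta(T_1+t)=e^{At}R_{T_1}\omega^{\mathrm u}+R_te^{AT_1}\omega^{\mathrm u}+(e^{At}-I)\mu(T_1).
$$
For $t\ge T_1$, these terms have spreads at most $\delta/2$, $\delta/2$ and $4\delta$. ∎

### 6.2 A network that needs many resets per node

**Definition 8.** For $\ell\ge2$ and $d\ge1$, the graph $\mathcal G(\ell,d)$ has a left half and a right half. Each half has **hubs** $h_1,\dots,h_d$ and a **chain** $v_1\to v_2\to\dots\to v_\ell$. Within a half, there is an edge from every hub to every chain node, and from $v_\ell$ to every hub. There is also an edge from $h_1$ in each half to $v_1$ in the other.

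This graph is strongly connected and has $n=2(\ell+d)$ nodes. Its largest in-degree is $a=d+1$.

**Lemma 9.** *On $\mathcal G(\ell,d)$ we have $H\ge a^\ell/(2k)$.*

**Proof.** Let $g$ equal $1$ on the left hubs and $1-2a^{-i}$ at the left $v_i$, and take the opposite values on the right. Then $Ag$ vanishes on the chains and equals $\mp2ka^{-\ell}$ on the hubs. So $2=\|g\|=\|GAg\|\le4Hka^{-\ell}$. ∎

Thus the boot time in Theorem 7 can be exponential with only two buffers per node. For $d=1$, we may also replace the edges leaving each hub by a binary tree of new nodes, on which $g=\pm1$. The same proof then gives exponential $H$ with all in-degrees and out-degrees at most two.

Returning to $\mathcal G(\ell,d)$, define
$$
w=\lceil\log_a(40b/\delta)\rceil,\qquad s=\max\{0,\lceil\log_a(kT)\rceil\}.
$$
We run the staged construction with $t_j=a^{wj}T$ and with $\chi$ the indicator of the left half. Then
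$$
\eta_jt_{j+1}\ge10b,\qquad kt_{j+1}\le a^{s+w(j+1)}. \tag{3}
$$
Let $\xi_L$ and $\xi_R$ be the values of $\xi$ at the two copies of $h_1$. Both copies have an edge to the left $v_1$, and both executions obey the buffer bound. Therefore
$$
|\xi_L(t)-\xi_R(t)|\le4b\qquad\text{for }t\ge T. \tag{4}
$$

When working within one half, we write $\xi_h$ for its value of $\xi$ at $h_1$. For a node $v$ of that half we put $x_v=\xi_v-\xi_h$, and we abbreviate $x_{v_i}$ to $x_i$. We let $\eta=\eta_j$ on the left and $\eta=0$ on the right. On $I_j$, choose the errors
$$
\mu'_v=\begin{cases}-x_v&\text{if }|x_v|\le\delta/2,\\0&\text{otherwise.}\end{cases}
$$
In the first case $\theta'_v+\mu'_v=\theta_v+\xi_h$. So an edge within a half has the same reading in $E$ and $E'$ whenever $|x_v|\le\delta/2$ at both ends.

A **window** is a set of consecutive chain nodes. It is **quiet** if none of its nodes resets during $I_j$ in either execution.

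**Lemma 10.** *Let $1\le p\le\ell-w$. If the window $v_{p+1},\dots,v_{p+w}$ of one half is quiet, then in that half*
$$
|\xi_h(t_{j+1})-\eta t_{j+1}|\le2b\,kt_{j+1}\,a^{-(\ell-p)} .
$$

**Proof.** Call the hubs and the nodes $v_i$ with $i>p+w$ *protected*. Let $\tau$ be the first time in $I_j$ at which a protected node has different offsets in the two executions, or let $\tau=t_{j+1}$ if there is none.

On $[0,\tau)$ the offsets agree at the hubs and at all $v_i$ with $i>p$. By symmetry, $\xi$ is then equal at all hubs of this half, and
$$
\dot\xi_h=\eta+kx_\ell,\qquad \dot x_i=k(x_{i-1}-ax_i-x_\ell)\quad\text{for }p<i\le\ell, \tag{5}
$$
with zero initial conditions.

Let $X_i$ be the maximum of $|x_i|$ on $[0,\tau]$. Up to time $t_j$, the entries of $\xi$ lie in $[0,\delta/4]$. After that, $x_p$ is the difference between the two occupancies of the edge $h_1\to v_p$. Hence $X_p\le2b$. Variation of constants in (5) gives
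$$
X_i\le\frac{X_{i-1}+X_\ell}{a},\qquad X_\ell\le\frac{X_{\ell-1}}{a+1}.
$$
Since $a\ge2$, the first inequality yields $X_i\le a^{-(i-p)}X_p+X_\ell$ for $p\le i\le\ell$. Substituting the case $i=\ell-1$ into the second gives $X_\ell\le a^{-(\ell-p)}X_p$. Consequently $X_i\le4ba^{-w}<\delta/2$ for all $i\ge p+w$.

Every protected node therefore has the same readings in both executions on $[0,\tau]\cap I_j$, and by Lemma 5 also before $t_j$. If $\tau<t_{j+1}$, its offsets agree at $\tau$, contrary to the definition of $\tau$. So $\tau=t_{j+1}$, and integrating the first equation of (5) gives the result. ∎

**Theorem 11.** *Let $T\ge\delta/\rho$, and suppose $M=\lfloor(\ell-1-s)/w\rfloor\ge1$. Every $(T,b)$-centering reset controller on $\mathcal G(\ell,d)$ has an execution with at least $M(M+1)/4$ resets at or after $T$. In this execution some node resets at least*
$$
\frac{\ell-s}{8w^2}
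$$
*times.*

**Proof.** In each half, let window $m$ be $v_{p+1},\dots,v_{p+w}$ with $p=1+(m-1)w$. Consider stage $j<M$. For $1\le m\le M-j$ we have $\ell-p\ge s+w(j+1)$, so by (3) the bound in Lemma 10 is at most $2b$.

If both halves had a quiet window among their first $M-j$, then
$$
\xi_L(t_{j+1})-\xi_R(t_{j+1})\ge\eta_jt_{j+1}-4b\ge6b,
$$
contradicting (4). So in one half, each of these windows contains a reset during $I_j$ in $E$ or $E'$. We keep an execution with at least $(M-j)/2$ such resets.

Summing over $j$ gives $M(M+1)/4$ resets among at most $2wM$ nodes. One node has at least $(M+1)/(8w)$ of them, and $(M+1)w\ge\ell-s$. ∎

For example, suppose each node may reset at most $r\ge1$ times, where $8w^2r<\ell$. Then $kT>a^{\ell-8w^2r-1}$. This holds however the reset times are chosen or staggered.

### 6.3 A matching controller

**Definition 12.** Fix $\gamma\ge3$, let $\Delta_j=\gamma^j\delta/\rho$, and let $N$ be the least positive integer with $\Delta_N\ge2H$. Put
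$$
\varepsilon=6n\delta,\qquad b_0=9\gamma N\varepsilon,\qquad\sigma=\frac{\delta}{nb_0(2kn+3\rho/\delta)}.
$$
Number the nodes so that each $i>1$ has an in-neighbor $i^-<i$.

The **sweep controller** starts with $q=0$. For $j=1,\dots,N-1$, it holds $q$ constant for time $\Delta_j$ and then performs a sweep. A sweep consists of consecutive slots of length $\sigma$ for nodes $2,\dots,n$. At the start of its slot, node $i$ reads $y_i=\hat\beta_{i^-\to i}$ and adds $y_i/\sigma$ to $q_i$. At the end of the slot, it replaces this added term by $y_i/\Delta_j$. Hold $N$ lasts forever.

We set $y_1=0$. The first step is to control the effect of the proportional loop during a sweep.

**Lemma 13.** *Suppose a sweep starts at time $\tau$ with $\|\theta(\tau)\|\le b_0-\varepsilon$, and that $\|\omega^{\mathrm u}+q\|\le b_0/\Delta_0$ in the preceding hold. Then $\|\theta\|\le\|\theta(\tau)\|+\varepsilon$ during the sweep, $\|\theta\|\le\varepsilon$ at its end, and $\|\theta(\tau)+y\|\le\varepsilon$.*

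**Proof.** Write $\theta(t)=\theta(\tau)+P(t)+\zeta(t)$, where $P_i$ moves linearly from $0$ to $y_i$ during slot $i$ and is otherwise constant. Suppose $\|\zeta\|\le\delta$ on $[\tau,t]$.

If slot $i$ has begun, then $\theta_i(\tau)+y_i$ is within $3\delta$ of $\theta_{i^-}(\tau)+y_{i^-}$, and hence within $3(n-1)\delta$ of $\theta_1(\tau)$. It follows that $|y_i|\le b_0$, and that $\|\theta\|\le\|\theta(\tau)\|+\varepsilon\le b_0$ on $[\tau,t]$.

The derivative of $\zeta$ is the sum of $A\theta$, the old value of $\omega^{\mathrm u}+q$, and the corrections $y_i/\Delta_j$ made so far. Thus
$$
\|\dot\zeta\|\le2knb_0+\frac{b_0}{\Delta_0}+\frac{2b_0}{\Delta_0}=\frac{\delta}{n\sigma}.
$$
The sweep lasts $(n-1)\sigma$, so $\|\zeta(t)\|<\delta$. By continuity the supposition holds throughout the sweep. All three claims follow, since $6(n-1)\delta+\delta\le\varepsilon$. ∎

Up to errors, sweep $j$ multiplies $\omega^{\mathrm u}+q$ by $I-U_{\Delta_j}$. These factors need not be contractions, but their products stay bounded. Let $\Pi_{i,j}=\prod_{l=i}^{j}(I-U_{\Delta_l})$, with the empty product equal to $I$.

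**Lemma 14.** *We have $\|\Pi_{i,j}\|\le4$ for all $i,j$.*

**Proof.** For $j\ge i$, telescoping gives
$$
\Pi_{i,j}=(I-U_{\Delta_i})-\sum_{l=i+1}^{j}U_{\Delta_l}(I-U_{\Delta_i})\,\Pi_{i+1,l-1}.
$$
By Lemma 1, $\|U_{\Delta_l}(I-U_{\Delta_i})\|\le\gamma^{i-l}$. Induction on the number of factors gives $\|\Pi_{i,j}\|\le2+4/(\gamma-1)\le4$. ∎

**Theorem 15.** *On every graph, the sweep controller is $(0,b_0)$-centering, where $b_0=54\gamma Nn\delta$. Each node resets at most $2(N-1)$ times. For $0<T\le H$, at most $\lceil\log_\gamma(4H/T)\rceil$ sweeps contain a reset at or after $T$.*

**Proof.** Let $u_j$ be the value of $\omega^{\mathrm u}+q$ in hold $j$. We show by induction that this hold starts from a phase vector $\theta^{(j)}$ with $\|\theta^{(j)}\|\le\varepsilon$, and that
$$
u_j=\sum_{i=0}^{j-1}\Pi_{i+1,j-1}\,\frac{g_i}{\Delta_i},\qquad\|g_i\|\le2\varepsilon. \tag{6}
$$
For $j=1$, take $g_0=\Delta_0\omega^{\mathrm u}$.

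At time $t$ into hold $j$, the phase is $e^{At}\theta^{(j)}+R_tu_j$. For $i\le j-2$, Lemmas 1 and 14 give
$$
\|R_t\Pi_{i+1,j-1}\|\le\|R_t(I-U_{\Delta_{i+1}})\|\,\|\Pi_{i+2,j-1}\|\le4\gamma\Delta_i .
$$
For $i=j-1$ we use $\|R_t\|\le\min(t,2H)\le\Delta_j=\gamma\Delta_i$, which is also valid throughout the last hold. Hence, during the hold,
$$
\|\theta\|\le\varepsilon+8\gamma N\varepsilon\le b_0-2\varepsilon .
$$

Equation (6) and Lemma 14 also give $\|u_j\|\le12\varepsilon/\Delta_0\le b_0/\Delta_0$. So if $j<N$, Lemma 13 applies to sweep $j$, and $\|\theta^{(j+1)}\|\le\varepsilon$. With $\tau$ the start of that sweep, put
$$
g_j=y+R_{\Delta_j}u_j=(\theta(\tau)+y)-e^{A\Delta_j}\theta^{(j)}.
$$
Then $\|g_j\|\le2\varepsilon$ and $u_{j+1}=u_j+y/\Delta_j=(I-U_{\Delta_j})u_j+g_j/\Delta_j$. This completes the induction. We have shown that $\|\theta\|\le b_0-\varepsilon$ at all times, and (1) gives the buffer bound.

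Each sweep uses at most two resets per node. Since $\gamma\ge3$ and $n\sigma\le\Delta_0/3$, sweep $j$ lies within $[\Delta_j,2\Delta_j)$. If it contains a reset at or after $T$, then $T/2<\Delta_j<2H$. This gives the last claim. ∎

At $b=b_0$, Theorem 6 requires $\lfloor\log(H/T)/\log(1728n^2N\gamma)\rfloor$ rounds. So on every graph the number of sweeps is asymptotically optimal when $\log(nN)\ll\log\gamma\ll\log(H/T)$ and $T\ge\delta/\rho$.

The offsets are eventually constant, so the frequencies converge to a common value [1], although it need not be $z^{\mathsf T}\omega^{\mathrm u}$. The pulses can be as large as $b_0/\sigma$, so this controller relies on the absence of saturation in (2).

**Corollary 16.** *Fix $C\ge4$. Let $b=n^C\delta$ and $T=n^C/k$, and suppose $n^{-C}\le\rho/(k\delta)\le n^C$. Let $r(n)$ be the least $r$ such that every strongly connected $n$-node graph has a $(T,b)$-centering reset controller with at most $r$ resets per node. Then $r(n)=\Theta(n)$ for large even $n$. The worst-case total number of resets is $\Theta(n^2)$.*

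**Proof.** For the upper bounds take $\gamma=n$. Lemma 1 gives $N\le n+C+1$, so $b_0\le b$ for large $n$, and Theorem 15 applies.

For the lower bounds take $d=\lfloor n/4\rfloor$ and $\ell=n/2-d$. Then $T\ge\delta/\rho$, and $w,s\le C+2$ for large $n$. Apply Theorem 11. ∎

### 6.4 Exact readings

So far the proportional loop has had better information than the reset logic. We now remove this difference. In the **jitter model** the readings are exact, and the phases satisfy
$$
\theta(t)=\omega^{\mathrm u}t+\int_0^t(A\theta+q)\,dt'+\nu(t),\qquad|\nu(t)|_\infty\le\delta,
$$
where $\nu$ is unknown and piecewise continuous. Each node now knows its own correction exactly, and may average its readings to detect very small signals.

**Theorem 17.** *Let $T\ge\delta/\rho$. In the jitter model, every $(T,b)$-centering reset controller on $\mathcal G(\ell,d)$ has an execution in which some node resets at least*
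$$
\frac1{8w}\ln\frac{\ell}{s+2w+1}
$$
*times. For the parameters and graphs used in Corollary 16, this is $\Omega(\log n)$.*

**Proof.** We repeat the construction of Section 6.2 with $\nu$ in place of $\mu$. For $t<t_j$, set $\nu'(t)=\nu(t)-\eta_jt\chi$. This leaves all phases and offsets before $t_j$ unchanged. We will have $|\nu'|_\infty\le\delta/2$ on $I_j$, so the estimates of Lemma 5 still apply, as do (3) and (4).

Set $\nu'(t_j)=0$. Then $\xi(t_j)=\eta_jt_j\chi$, so every $x_v(t_j)$ is zero. The hubs have no jitter on $I_j$. At a chain node, we vary $\nu'_v$ continuously so as to keep $x_v=0$, until $|\nu'_v|$ reaches $\delta/2$. The node is then *released*, and its jitter stays constant for the rest of $I_j$.

Let $L_j=s+w(j+2)+1$. Suppose one half has a quiet window $v_{p+1},\dots,v_m$ with $p\ge1$ and $m=p+L_j\le\ell$. Call the hubs and the nodes $v_i$ with $i>m$ protected. Let $\tau$ be the first time in $I_j$ at which a protected node has different offsets, or one of $v_m,\dots,v_\ell$ is released. If neither happens, let $\tau=t_{j+1}$.

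On $[t_j,\tau)$ we have $x_i=0$ for $i\ge m$, and $\xi=\eta t$ at every hub of this half. For $p<i<m$, the quantity $x_i$ is zero until release, and then obeys $\dot x_i=k(x_{i-1}-ax_i)$. Since $|x_p|\le2b$, it follows that $|x_{m-1}|\le2ba^{-(L_j-1)}$.

The jitter at $v_m$ has derivative $-kx_{m-1}$. By (3), its magnitude is at most $2ba^{-w}<\delta/2$. The nodes after $v_m$ need no jitter. So if $\tau<t_{j+1}$, none of $v_m,\dots,v_\ell$ is released at $\tau$, and the protected nodes have identical readings on $[0,\tau]$. This contradicts the definition of $\tau$. Hence $\xi_h=\eta t$ throughout $I_j$.

By (3) and (4), the two halves cannot both have such a window. Place $\lfloor(\ell-1)/L_j\rfloor$ disjoint windows among $v_2,\dots,v_\ell$ in each half. Whenever $L_j\le\ell-1$, we can keep an execution with at least
$$
\frac12\left\lfloor\frac{\ell-1}{L_j}\right\rfloor\ge\frac{\ell-1}{4L_j}
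$$
resets at these nodes during $I_j$. Comparing the sum over $j$ with an integral gives at least $\frac{\ell-1}{4w}\ln(\ell/L_0)$ resets among $2(\ell-1)$ nodes. ∎

The requirement in Theorem 17 can be met with polynomial buffers.

**Lemma 18.** *In the jitter model, Theorem 15 holds for the sweep controller designed with $\delta'=7n^5\delta$ in place of $\delta$.*

**Proof.** Let $\theta^\circ$ solve (2) with the same offsets. Then
$$
\theta(t)-\theta^\circ(t)=\nu(t)+\int_0^tAe^{A(t-t')}\nu(t')\,dt'.
$$
By Lemma 2, the entries of this difference are at most $(1+\Gamma)\delta\le\delta'$ in magnitude. It therefore acts as an allowed reading error for $\theta^\circ$. The proof of Theorem 15 gives $\|\theta^\circ\|\le b_0-6n\delta'$, and so $\|\theta\|\le b_0$. ∎

## 7 Conclusions

With bounded reading errors, no other rule that resets only during boot improves on the waiting time of reframing by more than polynomial factors, on any graph where proportional control alone falls well short. On directed networks that time can be exponential. Reducing it to a polynomial, with polynomial buffers, costs $\Theta(n)$ resets per node in the worst case. These resets are forced in geometrically growing intervals, so the full count concerns a guarantee that holds for all time.

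Some cases remain unresolved. With exact readings and jitter, and large enough polynomial buffers, the worst-case count per node lies between $\Omega(\log n)$ and $O(n)$. With reading errors and in-degree at most two, the parameters of Corollary 16 give $\Omega(n/\log^2n)$ and $O(n/\log n)$. We have also not treated controllers timed by their own clocks, or the exact frame model of [2].
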